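# Modal Analysis without Time Stamps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wireless sensors that monitor a structure can save energy by recording its vibration at only a few random instants. Park, Wakin and Gilbert showed that a Singular Value Decomposition (SVD) of such snapshots approximates the mode shapes, with a sample count independent of the modal frequencies. Their guarantee requires orthogonal shapes and well separated modal amplitudes. We remove both conditions.

We work in their model: the analytic signal of an undamped structure with $N$ modes and $N$ sensors. For any linearly independent mode shapes and any distinct frequencies, we recover the shapes in polynomial time without knowing when the snapshots were taken. The frequencies may be arbitrarily large and resonant, so the modal coordinates may be strongly dependent. If the sampling window resolves the distinct frequency differences, $O(N^2\log N)$ snapshots give exact recovery from exact data, and inverse-polynomial errors are amplified only polynomially. If the window only exceeds the inverse frequency spacing by a polynomial factor, polynomially many snapshots give approximate recovery, even in Gaussian noise of known covariance. With $N+1$ modes, no noise-tolerant, frequency-independent guarantee is possible from continuously distributed random times, even with time stamps.

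## I. Introduction

### A. Mode shapes from a few samples

Structural health monitoring tracks the vibration of a bridge or building in order to detect damage. Among its main diagnostics are the mode shapes, the spatial patterns in which the structure oscillates. Each sample that a wireless sensor acquires and transmits drains its battery. It is therefore useful to know how little data determines the shapes.

Park, Wakin and Gilbert [1] observed that one need not reconstruct the vibration signals. They sample all $N$ sensors at $M$ random times and take the left singular vectors of the data matrix. For fixed accuracy and amplitude separation, about $N\log N$ samples suffice, however large the frequencies are.

This estimator uses only the covariance of the snapshots, and so it has two restrictions. The shapes must be orthogonal, which generally fails when mass is unevenly distributed. The modal amplitudes must also be well separated, and these depend on an excitation that the engineer does not control.

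Atomic norm methods [2] allow non-orthogonal shapes. They locate the frequencies, however, so they need accurate sample times, and their sample bounds grow with the size of the Nyquist grid.

### B. Sampling without time stamps

The estimator of [1] never reads the sample times. Its input is an unordered cloud of points. We ask how much such a cloud reveals: *can every structure with linearly independent mode shapes be identified from it, efficiently and stably, with a sample count that does not depend on the frequencies?*

If the modal coordinates were independent random variables, this would be independent component analysis (ICA). But they are all functions of one random time. Each resonance $f_j+f_m=f_k+f_l$ among the frequencies creates a dependence that is visible in fourth moments. An ideal string has on the order of $N^3$ such resonances, and a real structure may have near-resonances at many scales.

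### C. Contributions

For the undamped analytic-signal model, we answer the question affirmatively with polynomial bounds.

- **Theorem 1.** $O(N^2\log N)$ snapshots suffice once the window resolves the distinct frequency differences. Recovery is exact without noise and polynomially stable under inverse-polynomial errors.
- **Theorem 2.** A window of length $\mathrm{poly}(N)/\delta_{\min}$ suffices, where $\delta_{\min}$ is the frequency spacing, whatever near-resonances occur. This uses polynomially many snapshots and allows Gaussian noise of known covariance.
- **Theorem 3.** With one more mode than sensors, no frequency-independent number of continuously distributed random samples suffices, under arbitrarily small errors.

The algorithm finds a continuous symmetry of the cloud, splits the space along the eigenspaces of its generator, and recurses. Two facts make it work. Every approximate symmetry generator is nearly diagonal in the modal basis, uniformly over all frequency sets. Averaging along the estimated symmetry before each split then keeps errors from compounding.

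## II. Background

Write $e(x)=\exp(2\pi ix)$. As in [1], the analytic signal of a freely vibrating, undamped structure is
$$
v(t)=\sum_{n=1}^N a_n\,e(f_nt)=A\,s(t),\qquad s(t)=\big(e(f_1t),\dots,e(f_Nt)\big)^{\mathsf T}.
$$
Here $N\ge2$, the modal frequencies are $f_1<\dots<f_N$, and $a_n\in\mathbb C^N$ is the $n$th mode shape multiplied by its amplitude. Our only assumption on $A=[a_1,\dots,a_N]$ is that it is invertible.

Let $\delta_{\min}$ be the least gap between frequencies. Let $\delta_2$ be the least gap between *distinct* elements of the set $\{f_j-f_k:1\le j,k\le N\}$. Exact resonances do not make $\delta_2$ vanish. For example, $\delta_2\ge\delta$ whenever the frequencies lie on a grid of spacing $\delta$.

We write $\|\cdot\|$ for Euclidean and Frobenius norms and $\|\cdot\|_{\rm op}$ for the operator norm. Matrices have inner product $\langle B,B'\rangle=\operatorname{tr}(B^*B')$ and basis $E_{jk}=e_je_k^*$. A linear operator $\Phi$ on matrices has entries $\Phi_{jk,lm}=\langle E_{jk},\Phi E_{lm}\rangle$. Define
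$$
\mathrm{Ad}_G B=GBG^*,\qquad G\cdot\Phi=\mathrm{Ad}_G\,\Phi\,\mathrm{Ad}_G^*,
$$
$$
\mathrm{ad}_HB=HB-BH,\qquad L_\Phi(H)=\mathrm{ad}_H\Phi-\Phi\,\mathrm{ad}_H .
$$
For Hermitian $H$, the derivative of $e^{i\xi H}\cdot\Phi$ at $\xi=0$ is $iL_\Phi(H)$. Also $\|L_\Phi(H)\|\le4\|H\|_{\rm op}\|\Phi\|$.

The constants $C,c>0$, and those implicit in $\lesssim$ and $O(\cdot)$, are absolute. Running times refer to real arithmetic, with eigendecompositions and one convex determinant maximization [3] treated as exact.

## III. Problem Formulation

### A. Snapshots and the error measure

The sensors are triggered together at unrecorded times $t_1,\dots,t_M$. We observe
$$
y_m=A\,s(t_m)+r_m,\qquad \|A^{-1}r_m\|\le\beta. \tag{1}
$$
The errors $r_m$ are otherwise arbitrary. The order and phases of the columns of $A$ cannot be determined, so we define
$$
\operatorname{err}(\hat A)=\min_{\pi,\ |\omega_n|=1}\ \max_n\ \|A^{-1}\hat a_{\pi(n)}-\omega_ne_n\|,
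$$
where $\pi$ ranges over permutations. After this alignment, each column of $A$ is recovered to within $\|A\|_{\rm op}\operatorname{err}(\hat A)$.

### B. The relationship to symmetry

Suppose that the window is long and the data have been whitened, so that the snapshots are $x=Us(t)$ with $U$ unitary. A time shift multiplies $x$ by a unitary matrix and leaves its distribution essentially unchanged. The generator of these unitaries is proportional to $U\operatorname{diag}(f)U^*$. Its eigenvectors are the whitened mode shapes.

The covariance of $x$ is the identity and says nothing about this generator. We use instead the fourth-moment operator $\Phi B=\mathbf E[(x^*Bx)\,xx^*]$. The generator satisfies $L_\Phi(H)\approx0$, which is a *linear* condition on $H$.

### C. Blind methods in modal analysis

Methods based on lagged covariances [4], [5] need samples at controlled time separations. ICA does not, and it has been applied to vibration data [6]. Its standard guarantees [7], [8] assume independent sources or vanishing fourth-order cross-cumulants. Resonances violate both assumptions.

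The closest signal processing method is the analytical constant modulus algorithm of van der Veen and Paulraj [9]. It lifts each snapshot $y$ to $yy^*$, as we do, and uses about $N^2$ snapshots. It requires that $|s_j|^2=1$ generate all the affine relations among the entries of $ss^*$. A resonance adds further relations, even without noise.

Learning dynamics from unordered data was proposed by Huang and Schneider [10]. Symmetry Lie algebras have been estimated from point clouds in [11], [12]. They have been used to uncover hidden coordinates in exact algebraic problems by Kayal [13] and by Kahle and Vill [14]. Averaging a unitary flow against a band-limited kernel is a known device for almost commuting matrices [15]. We borrow these ideas. The new ingredients are the uniform rigidity bound of Lemma 1 and the stable recursion of Lemma 2.

## IV. Main Results

All proofs are in the Appendix.

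### A. Splitting by symmetry

Let $\varphi$ be the Parzen window:
$$
\varphi(x)=\begin{cases}1-6x^2+6|x|^3,&|x|\le\frac12,\\ 2(1-|x|)^3,&\frac12\le|x|\le1,\\ 0,&|x|\ge1.\end{cases}
$$
It is the characteristic function of a probability density proportional to $(\sin(\xi/4)/\xi)^4$, which has second moment $12$.

> **Algorithm 1 (splitting).** The input is an $n$-dimensional space $\mathcal V$ and an operator $\hat\Phi$ on the linear maps of $\mathcal V$.
>
> 1. If $n=1$, return a unit vector of $\mathcal V$.
> 2. Find a traceless Hermitian $H$ with $\|H\|=1$ that minimizes $\|L_{\hat\Phi}(H)\|$.
> 3. In an eigenbasis of $H$, with eigenvalues $h_j$, set
> $$\bar\Phi_{jk,lm}=\varphi\big(n^{3/2}(h_j-h_k-h_l+h_m)\big)\,\hat\Phi_{jk,lm}.$$
> 4. Cut the spectrum of $H$ at its widest gap, giving $\mathcal V=\mathcal V_+\oplus\mathcal V_-$. Recurse on each part with the corresponding compression of $\bar\Phi$.

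Step 2 is a least singular vector computation. Starting from $\mathbb C^N$, the algorithm makes $N-1$ splits and returns an orthonormal basis $\hat u_1,\dots,\hat u_N$.

### B. Recovery from $O(N^2\log N)$ snapshots

With few snapshots, empirical moments are inaccurate. The *span* of the lifted snapshots is nevertheless accurate, and it determines the correct whitening.

For matrices $X_1,\dots,X_M$, form the $N^2\times M$ array with columns $X_m/\sqrt M$. Let $\operatorname{Proj}(X_m)$ be the orthogonal projector onto its left singular vectors with singular value above $1/10$.

> **Algorithm 2.**
>
> 1. Set $\hat C=\frac1M\sum_m y_my_m^*$, $x_m=\hat C^{-1/2}y_m$, and $\hat P=\operatorname{Proj}(x_mx_m^*-I)$.
> 2. Let $\hat X$ maximize $\log\det X$ over Hermitian $X\in I+\operatorname{range}\hat P$ with $I/4\preceq X\preceq4I$. Set $F=\hat X^{-1/2}\hat C^{-1/2}$.
> 3. Run Algorithm 1 on $\hat\Phi=\operatorname{Proj}\big((Fy_m)(Fy_m)^*\big)$. Return $\hat a_n=F^{-1}\hat u_n$.

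**Theorem 1.** *Fix any distinct frequencies and $0<\tau<1$. Let the times be independent and uniform on $[0,t_{\max}]$, with*
$$
t_{\max}\ge4/\delta_2,\qquad M\ge CN^2\log(N/\tau).
$$
*With probability at least $1-\tau$, the following holds for every invertible $A$ and all errors in (1) with $\beta\le cN^{-14}$. Algorithm 2 returns $\hat A$ with*
$$
\operatorname{err}(\hat A)\le CN^8\beta .
$$
*In particular, recovery is exact when $\beta=0$.*

Neither the sample count nor the amplification factor depends on the bandwidth or the resonances. The amplitudes may all be equal. The conditioning of $A$ enters only through the definition of $\beta$.

### C. Short windows and strong noise

A near-resonance can make $\delta_2$ far smaller than $\delta_{\min}$. The next result needs only $\delta_{\min}$. It also applies to the broader model
$$
y_m=A\operatorname{diag}(z_m)\,s(t_m)+g_m+r_m. \tag{2}
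$$
The triples $(t_m,z_m,g_m)$ are i.i.d., and their three components are independent. We assume the following.

- The time $t_m$ has a density of total variation at most $2/t_{\max}$, such as the uniform density on $[0,t_{\max}]$. The density need not be known.
- The vector $z_m$ has entries of modulus one and an arbitrary unknown law.
- The noise $g_m$ is centered circular complex Gaussian with known covariance $\Sigma$. Put $\nu^2=\|A^{-1}\Sigma A^{-*}\|_{\rm op}$.
- The errors $r_m$ are arbitrary subject to $\|A^{-1}r_m\|\le\beta$.

For a Hermitian matrix $K$, let $\Gamma(K)$ be the operator $B\mapsto KBK+\operatorname{tr}(BK)K$.

> **Algorithm 3.** Set $\hat C=\frac1M\sum_m y_my_m^*-\Sigma$ and
> $$\hat\Psi B=\frac1M\sum_m(y_m^*By_m)\,y_my_m^*-\Gamma(\hat C+\Sigma)B+\Gamma(\hat C)B .$$
> Run Algorithm 1 on $\hat C^{-1/2}\cdot\hat\Psi$. Return $\hat a_n=\hat C^{1/2}\hat u_n$.

**Theorem 2.** *In model (2), let $A$ be invertible, let the frequencies be distinct, and let $0<\tau<1$. Put*
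$$
\Delta=(1+\nu)^4\Big(\frac1{\sqrt{M\tau}}+\beta\Big)+\frac1{t_{\max}\delta_{\min}} .
$$
*If $\Delta\le cN^{-12}$, then with probability at least $1-\tau$, Algorithm 3 returns $\hat A$ with $\operatorname{err}(\hat A)\le CN^7\Delta$.*

When $\beta=0$, accuracy $\epsilon$ therefore needs $\mathrm{poly}(N,1+\nu,1/\epsilon,1/\tau)$ snapshots and a window of length $\mathrm{poly}(N,1/\epsilon)/\delta_{\min}$.

The theorem also applies beyond vibration. Let $z$ be Haar distributed on an unknown closed connected subgroup of the $N$-torus, on which the $N$ coordinates are distinct characters. Choose $f$ with distinct entries in the Lie algebra of that subgroup. Then $\operatorname{diag}(z)s(t)$ has the law of $z$ for every $t$, so we may let $t_{\max}\to\infty$. Thus $A$ can be learned from samples of $Az$ in polynomial time, uniformly over all such subgroups. The full torus is the case of independent sources.

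### D. The number of modes and the number of snapshots

The assumption of as many sensors as modes cannot be dropped.

**Theorem 3.** *Let $N\ge2$, $M\ge1$ and $\delta,\beta>0$, and let $(t_1,\dots,t_M)$ have a joint density. Consider any estimator that receives the times and the snapshots and returns $N+1$ directions in $\mathbb C^N$.*

*There is a signal with $N+1$ equally spaced frequencies of spacing at least $\delta$, whose real $N\times(N+1)$ modal matrix has singular values in $[1,3]$, and there are errors with $\|r_m\|\le\beta$, for which the following holds with probability at least $0.49$. Every matching of the returned directions to the true shapes contains a pair whose angle has sine greater than $1/5$.*

For $N$ modes and exact data, uniqueness alone needs only linearly many snapshots.

**Proposition 4.** *In model (1), let $\beta=0$ and $M\ge2N$, and let the times be i.i.d. with a density. Almost surely, every factorization $[y_1,\dots,y_M]=A'S'$, with $A'$ of size $N\times N$ and all entries of $S'$ of modulus one, satisfies $\operatorname{err}(A')=0$.*

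A quadratic bound for independent constant modulus sources appears in [16]. Proposition 4 follows from a dimension count of the kind used in phase retrieval [17]. It gives neither an efficient algorithm nor a stability bound.

## V. Examples and Limitations

**Harmonic frequencies.** Let $N=2q+1\ge9$, with equally spaced frequencies. Up to a unimodular carrier, the mixtures of modal coordinates are the trigonometric polynomials of degree $q$. One of them is
$$
p(\theta)=\sum_{k=0}^q\frac{(i\cos\theta)^k}{k!},\qquad |p(\theta)-e^{i\cos\theta}|\le\frac1{(q+1)!}.
$$
Its modulus is within $1/(q+1)!$ of one. Its coefficients are that close to the Bessel values $i^kJ_k(1)$, so none exceeds $0.8$ in modulus. A test of one mixture for constant modulus therefore needs superexponential precision to reject $p$. Theorem 1 needs only polynomial precision.

**Octaves.** Take the frequencies $0,1,2,4,\dots,2^{N-2}$, plus a common offset. The resonances force every diagonal symmetry generator to be an affine function of $f$. After normalization its smallest eigenvalue gap is of order $2^{-N}$, so a single eigendecomposition is ill-conditioned. This is why Algorithm 1 recurses. The recursion here has depth of order $N$, and a polynomial loss at each level would be fatal. Step 3 prevents that loss.

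**Limitations.** The exponents in our bounds are large and have not been optimized, and we report no experiments. We do not claim that $N^2\log N$ is optimal. Like [1], we use the analytic signal, and real displacement snapshots alone are not covered. Damping is covered only as a perturbation: decay rates at most $\gamma$ on $[0,t_{\max}]$ add at most $\sqrt N\gamma t_{\max}$ to $\beta$.

## Appendix

We first analyze Algorithm 1 on a class of operators that its recursion preserves. We then show that Algorithms 2 and 3 supply inputs close to this class.

### A. Perturbation analysis

Fix $\rho\ge0$ and $0<w\le1$. Call an operator $\Phi$ on $n\times n$ matrices *admissible* if there are reals $f_1<\dots<f_n$, with gaps at least $1$, such that the following hold. Here $\sigma=f_j-f_k-f_l+f_m$.

1. $\Phi$ is positive semidefinite, and each $\Phi E_{jj}$ is a multiple of $I$.
2. $|\Phi_{jk,lm}|\le1$ and $|\sigma\,\Phi_{jk,lm}|\le\rho$. Moreover, $\Phi_{jk,lm}=0$ whenever $|\sigma|\ge1$.
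3. $w_{jk}:=\Phi_{jk,jk}=\Phi_{kj,kj}\ge w$ for $j\ne k$.

Admissibility is preserved by compression to a subset of the coordinates. It is also preserved by averaging $V\cdot\Phi$ over random diagonal unitaries $V$. Such an average preserves property 1 and multiplies each entry by a factor of modulus at most one, which equals one for the entries in property 3.

Given $j,k,l$, at most two indices $m$ have $|\sigma|<1$. Hence
$$
\|\Phi\|\le\sqrt2\,n^{3/2}. \tag{3}
$$

**Lemma 1 (rigidity).** *Let $\Phi$ be admissible, and let $H$ be Hermitian with off-diagonal part $Z$. Then $\|Z\|\le3n^2w^{-1}\|L_\Phi(H)\|$.*

*Proof.* Put
$$
B_j=\mathrm{ad}_HE_{jj}=\sum_{k\ne j}(H_{kj}E_{kj}-H_{jk}E_{jk}),
$$
so that $\sum_j\|B_j\|^2=2\|Z\|^2$. Property 1 gives $L_\Phi(H)E_{jj}=-\Phi B_j$. By Cauchy–Schwarz,
$$
\sum_j\langle B_j,\Phi B_j\rangle\le\sqrt2\,\|Z\|\,\|L_\Phi(H)\|. \tag{4}
$$

Assign to $E_{jk}$ the frequency $f_j-f_k$. By property 2, matrix units whose frequencies differ by at least $1$ are orthogonal for the form $\langle\cdot,\Phi\,\cdot\rangle$. In particular, the positive-frequency part of $B_j$,
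$$
\sum_{k>j}H_{kj}E_{kj}-\sum_{k<j}H_{jk}E_{jk},
$$
is orthogonal to the negative-frequency part. The terms within each of these two sums are also mutually orthogonal. The squared seminorms of the sums are therefore
$$
p_j^2=\sum_{k>j}w_{jk}|H_{jk}|^2,\qquad q_j^2=\sum_{k<j}w_{jk}|H_{jk}|^2 .
$$
The reverse triangle inequality gives $\langle B_j,\Phi B_j\rangle\ge(p_j-q_j)^2$.

Let $d^2=\sum_j(p_j-q_j)^2$ and $\alpha_m^2=\sum_{j\le m}p_j^2$. Every term of $\sum_{j\le m}q_j^2$ occurs in $\alpha_{m-1}^2$. The triangle inequality then gives $\alpha_m\le\alpha_{m-1}+d$, so $\alpha_n\le nd$. Since $\alpha_n^2\ge w\|Z\|^2/2$,
$$
\frac{w\|Z\|^2}{2n^2}\le d^2\le\sum_j\langle B_j,\Phi B_j\rangle .
$$
Combining this with (4) proves the lemma. ∎

**Lemma 2 (one split).** *Let $2\le n\le N$, let $\Phi$ be admissible, and let $\|\hat\Phi-\Phi\|\le\varepsilon$. Suppose that $\varepsilon\ge N^2\rho$ and $\theta:=N^{7/2}\varepsilon/w\le c$. Let $\bar\Phi$ and $\mathcal V_\pm$ be produced by Steps 2–4 of Algorithm 1.*

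*Then there are a unitary $W$, a partition $I_+\cup I_-$ of the coordinates, and an admissible $\Phi'$ such that $\mathcal V_\pm=\operatorname{span}\{We_k:k\in I_\pm\}$ and*
$$
\|W-I\|_{\rm op}\le C\theta,\qquad\|\bar\Phi-W\cdot\Phi'\|\le\varepsilon+CN^{3/2}\theta^2 . \tag{5}
$$

The coefficient of $\varepsilon$ in (5) is exactly one. To first order, the error in $H$ only rotates the basis.

*Proof.* **The generator is nearly diagonal.** Let $D_0$ be $\operatorname{diag}(f)$, centered to have trace zero and scaled to norm one. Its norm before scaling is at least $1/\sqrt2$, so property 2 gives $\|L_\Phi(D_0)\|\le\sqrt2n^2\rho$. By the minimality of $H$,
$$
\|L_\Phi(H)\|\le\|L_{\hat\Phi}(D_0)\|+4\varepsilon\le\sqrt2n^2\rho+8\varepsilon\le10\varepsilon .
$$
Write $H=D+Z$, where $D=\operatorname{diag}(d_k)$ is the diagonal part, and put $\eta=n^{-3/2}$. Lemma 1 and (3) give
$$
\|Z\|\le30\eta\theta,\qquad\|L_\Phi(D)\|\le10\varepsilon+4\|Z\|\|\Phi\|\lesssim N^{3/2}\eta\theta. \tag{6}
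$$

**Averaging acts as a change of basis.** Let $\xi$ be a random variable with $\mathbf Ee^{ix\xi}=\varphi(x/\eta)$. Then $\mathbf E(\eta\xi)^2=12$, and Step 3 computes $\bar\Phi=\mathbf E[e^{i\xi H}\cdot\hat\Phi]$. Unitaries act isometrically, so
$$
\|\bar\Phi-\mathbf E[e^{i\xi H}\cdot\Phi]\|\le\varepsilon. \tag{7}
$$
Define
$$
I+Y_\xi=e^{i\xi H}e^{-i\xi D},\qquad\Phi_\xi=e^{i\xi D}\cdot\Phi,\qquad G=I+\mathbf EY_\xi,\qquad\Phi'=\mathbf E\Phi_\xi .
$$
The operator $\Phi'$ is admissible. Differentiating in $\xi$ and using (6) gives
$$
\|Y_\xi\|_{\rm op}\le\min(2,\,30|\eta\xi|\theta),\qquad\|\Phi_\xi-\Phi\|\lesssim N^{3/2}|\eta\xi|\theta .
$$

For $\|Y\|_{\rm op}\le2$ and any operator $\Psi$, expanding the action gives
$$
(I+Y)\cdot\Psi=\Psi+\mathcal D(Y,\Psi)+O(\|Y\|_{\rm op}^2\|\Psi\|),
$$
where $\mathcal D$ is real bilinear and $\|\mathcal D(Y,\Psi)\|\le4\|Y\|_{\rm op}\|\Psi\|$. Therefore
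$$
e^{i\xi H}\cdot\Phi=(I+Y_\xi)\cdot\Phi_\xi=\Phi_\xi+\mathcal D(Y_\xi,\Phi)+O\big(N^{3/2}(\eta\xi)^2\theta^2\big),
$$
$$
G\cdot\Phi'=\Phi'+\mathcal D(\mathbf EY_\xi,\Phi)+O(N^{3/2}\theta^2).
$$
Taking the expectation of the first line and subtracting the second yields
$$
\|\mathbf E[e^{i\xi H}\cdot\Phi]-G\cdot\Phi'\|\lesssim N^{3/2}\theta^2. \tag{8}
$$

**The change of basis respects the cut.** The eigenvalues of $H$ have mean $0$ and mean square $1/n$. Their range is thus at least $2/\sqrt n$, and their widest gap is at least $2\eta$.

By (6) and Weyl's inequality, each $d_k$ is within $\eta/2$ of an eigenvalue of $H$. Put $k$ in $I_+$ or $I_-$ according to the side of the cut on which that eigenvalue lies. If $Hu=hu$, then
$$
u^*Ge_k=\mathbf E\,e^{i\xi(h-d_k)}\,u^*e_k=\varphi\big((h-d_k)/\eta\big)\,u^*e_k .
$$
This vanishes when $h$ lies on the other side of the cut. Hence $Ge_k\in\mathcal V_\pm$ for $k\in I_\pm$, and $G^*G$ is block diagonal for the partition.

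Since $I+Y_\xi$ is unitary, $Y_\xi+Y_\xi^*=-Y_\xi^*Y_\xi$. It follows that $\|G^*G-I\|_{\rm op}\lesssim\theta^2$. Thus $W=G(G^*G)^{-1/2}$ is unitary, with $\|W-G\|_{\rm op}\lesssim\theta^2$ and $\|W-I\|_{\rm op}\lesssim\theta$.

The matrix $W$ maps the two coordinate subspaces into $\mathcal V_+$ and $\mathcal V_-$. It maps onto them by a dimension count. Finally, (3), (7) and (8) give (5). ∎

**Lemma 3 (the full recursion).** *Let $\Phi$ be admissible on $N\times N$ matrices and let $U$ be unitary. Suppose that*
$$
\|\hat\Phi-U\cdot\Phi\|\le\varepsilon,\qquad N^2\rho\le\varepsilon\le cw^2N^{-19/2}.
$$
*Then, up to order and phases, Algorithm 1 returns vectors with $\|\hat u_n-Ue_n\|\le CN^{9/2}\varepsilon/w$ for all $n$.*

*Proof.* We claim that each node at depth $\ell$ has an orthonormal basis in which its input is within $\varepsilon_\ell=(1+\ell/N)\varepsilon$ of an admissible operator. At the root, take the basis $(Ue_n)$.

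The algorithm does not depend on a choice of basis, so Lemma 2 applies at any such node of dimension at least two. Rotate the node's basis by $W$ and divide it between the two children. Compression preserves admissibility and does not increase the Frobenius norm. The error at each child is therefore at most
$$
\varepsilon_\ell+CN^{17/2}\varepsilon_\ell^2/w^2\le\varepsilon_\ell+\varepsilon/N .
$$
Here we used $\varepsilon_\ell\le2\varepsilon$, which holds because the depth is less than $N$. This proves the claim.

Each basis vector moves by $O(N^{7/2}\varepsilon/w)$ per level. After fewer than $N$ levels it spans a leaf. ∎

### B. Proof of Theorem 1

Let $\mathcal F=\{f_j-f_k\}$. For $d\in\mathcal F$, put $S_d=\sum_{f_j-f_k=d}E_{jk}$. These matrices are orthogonal, $S_0=I$, and $1\le\|S_d\|^2\le N$. Moreover,
$$
s(t)s(t)^*=\sum_{d\in\mathcal F}e(dt)S_d .
$$
Let $\mathcal T$ be the span of all the $S_d$, and let $\mathcal T_0$ be the span of those with $d\neq0$. Write $s_m=s(t_m)$.

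**Sampling.** The Montgomery–Vaughan inequality [18] states that, for $\delta_2$-separated frequencies,
$$
\Big|\frac1{t_{\max}}\int_0^{t_{\max}}\Big|\sum_d c_de(dt)\Big|^2dt-\|c\|^2\Big|\le\frac{\|c\|^2}{t_{\max}\delta_2}.
$$
The random vector $(e(dt))_{d\in\mathcal F}$ therefore has a second-moment matrix with spectrum in $[3/4,5/4]$. Its dimension and squared norm are at most $N^2$. By the matrix Chernoff inequality [19, Thm. 1.1], with probability at least $1-2N^2e^{-cM/N^2}\ge1-\tau$, all coefficient vectors satisfy
$$
\tfrac12\|c\|^2\le\frac1M\sum_m\Big|\sum_dc_de(dt_m)\Big|^2\le2\|c\|^2 . \tag{9}
$$

Assume (9) from now on. It has three consequences.

- The matrix $\bar S=\frac1M\sum_m s_ms_m^*$ has spectrum in $[1/2,2]$. To see this, use the frequencies $f_j-f_1$.
- The array with columns $s_ms_m^*/\sqrt M$ has column space $\mathcal T$ and least nonzero singular value at least $1/\sqrt2$.
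- The array with columns $(s_ms_m^*-\bar S)/\sqrt M$ has column space $\mathcal T_0$ and the same lower bound. Centering changes only the coefficient $c_0$ in (9).

We also use an elementary fact. Suppose that an array has least nonzero singular value at least $1/5$ and column projector $P$. Perturb it by $E$, with $\|E\|\le1/20$. Thresholding at $1/10$ gives a projector $\hat P$ of the same rank, and
$$
\|\hat P-P\|=\sqrt2\,\|(1-P)\hat P\|\le10\sqrt2\,\|E\|. \tag{10}
$$

**Step 1.** Put $G=\hat C^{-1/2}A$. The matrix $(G^*G)^{-1}$ is the empirical second moment of $s_m+A^{-1}r_m$. Hence $X_0=GG^*$ has spectrum in $[1/3,3]$.

In Frobenius norm,
$$
x_mx_m^*=Gs_ms_m^*G^*+O(\sqrt N\beta),\qquad I=G\bar SG^*+O(\sqrt N\beta).
$$
Let $P$ project onto $G\mathcal T_0G^*$. Since $1/(3\sqrt2)>1/5$, (10) gives $\|\hat P-P\|\lesssim\sqrt N\beta$. The projector $\hat P$ preserves Hermitian matrices, because it is built from Hermitian columns.

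**Step 2.** We have $G\bar SG^*-X_0\in\operatorname{range}P$. Every element of $\mathcal T_0$ is traceless, so $PX_0^{-1}=0$. Both $G\bar SG^*-X_0$ and $X_0^{-1}$ have norm $O(\sqrt N)$.

It follows that $X_1=X_0+(1-\hat P)(I-X_0)$ satisfies
$$
\|X_1-X_0\|\lesssim N\beta,\qquad\|\hat PX_1^{-1}\|\lesssim N\beta .
$$
In particular, $X_1$ is feasible. On the feasible set, $\log\det$ is $\frac1{16}$-strongly concave. Therefore
$$
0\le\log\det\hat X-\log\det X_1\le\langle\hat PX_1^{-1},\hat X-X_1\rangle-\tfrac1{32}\|\hat X-X_1\|^2 .
$$
This gives $\|\hat X-X_0\|\lesssim N\beta$. By polar decomposition, $FA=\hat X^{-1/2}G$ is within $O(N\beta)$ of a unitary $U$ in operator norm.

**Step 3.** Now $Fy_m=Us_m+O(N^{3/2}\beta)$, so the lifted snapshots have errors $O(N^2\beta)$. Let $\Pi$ project onto $\mathcal T$. By (10),
$$
\|\hat\Phi-U\cdot\Pi\|\lesssim N^2\beta .
$$
The entry $\Pi_{jk,lm}$ equals $\|S_{f_j-f_k}\|^{-2}$ if $f_j-f_k=f_l-f_m$, and is zero otherwise. Also $\Pi E_{jj}=I/N$. Thus $\Pi$ is admissible for the frequencies $f_j/\delta_{\min}$, with $\rho=0$ and $w=1/N$.

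Since $\beta\le cN^{-14}$, Lemma 3 applies with $\varepsilon=CN^2\beta$. Up to order and phases, it gives $\|\hat u_n-Ue_n\|\lesssim N^{15/2}\beta$. The identity $A^{-1}\hat a_n=(FA)^{-1}\hat u_n$ completes the proof. ∎

### C. Proof of Theorem 2

Put $s=\operatorname{diag}(z)s(t)$, $C_0=\mathbf E\,ss^*$, and $\Phi_0B=\mathbf E[(s^*Bs)ss^*]$.

**A nearby admissible operator.** Integration by parts gives $|\mathbf E\,e(\sigma t)|\le1/(\pi t_{\max}|\sigma|)$. Since $z$ is independent of $t$,
$$
|(\Phi_0)_{jk,lm}|\le\min\Big(1,\frac1{\pi t_{\max}|\sigma|}\Big),\qquad\sigma=f_j-f_k-f_l+f_m .
$$
The same estimate gives $\|C_0-I\|\le N\Delta$.

Let $t'$ be an independent time with the Fejér density, so that $\mathbf E\,e(\sigma t')=\max(0,1-|\sigma|/\delta_{\min})$. Define $\Phi$ like $\Phi_0$, with $t+t'$ in place of $t$.

Then $\Phi$ is positive semidefinite, $\Phi E_{jj}=I$, and $\Phi_{jk,jk}=1$. Its entries vanish for $|\sigma|\ge\delta_{\min}$. It is therefore admissible for the frequencies $f_j/\delta_{\min}$, with $w=1$ and $\rho=1/(t_{\max}\delta_{\min})$. Each entry of $\Phi-\Phi_0$ has modulus at most $\rho$, so $\|\Phi-\Phi_0\|\le N^2\Delta$.

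**Moment estimates.** Put $\hat C_0=A^{-1}\hat CA^{-*}$ and $\hat\Psi_0=A^{-1}\cdot\hat\Psi$. These are the estimators of Algorithm 3 applied to the data $A^{-1}y_m$, with noise covariance $\Sigma_0=A^{-1}\Sigma A^{-*}$.

First set the errors $r_m$ to zero, and write $u=s+A^{-1}g$. Wick's formula gives
$$
\mathbf E[(u^*Bu)uu^*]=\Phi_0B+\Gamma(C_0+\Sigma_0)B-\Gamma(C_0)B .
$$
The map $K\mapsto\Gamma(K+\Sigma_0)-\Gamma(K)$ is affine. So $\hat C_0$ and $\hat\Psi_0$ are averages of i.i.d. terms with means $C_0$ and $\Phi_0$.

We have $\mathbf E\|u\|^8\lesssim N^4(1+\nu)^8$ and $\|\Sigma_0\|\le\sqrt N\nu^2$. The hypothesis implies $M\tau\ge1$. By Chebyshev's inequality, with probability at least $1-\tau$,
$$
\|\hat C_0-C_0\|\lesssim\frac{N(1+\nu)^2}{\sqrt{M\tau}},\qquad
\|\hat\Psi_0-\Phi_0\|\lesssim\frac{N^2(1+\nu)^4}{\sqrt{M\tau}},\qquad
\frac1M\sum_m\|u_m\|^4\lesssim N^2(1+\nu)^4 .
$$
By the last bound, restoring the errors $r_m$ changes $\hat C_0$ by $O(\sqrt N(1+\nu)\beta)$ and $\hat\Psi_0$ by $O(N^{3/2}(1+\nu)^3\beta)$. Altogether,
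$$
\|\hat C_0-I\|\lesssim N\Delta,\qquad\|\hat\Psi_0-\Phi\|\lesssim N^2\Delta .
$$

**Whitening and splitting.** In particular, $\hat C$ is positive definite, and $U=\hat C^{-1/2}A\hat C_0^{1/2}$ is unitary. The input to Algorithm 1 is $U\cdot(\hat C_0^{-1/2}\cdot\hat\Psi_0)$. By (3), it lies within $\varepsilon=CN^{5/2}\Delta$ of $U\cdot\Phi$.

Since $\Delta\le cN^{-12}$, Lemma 3 applies. Up to order and phases, it gives $\|\hat u_n-Ue_n\|\lesssim N^7\Delta$. The identity $A^{-1}\hat a_n=\hat C_0^{1/2}U^*\hat u_n$ completes the proof. ∎

### D. Proof of Theorem 3

With $\zeta=e(f_0t)$ and $z=e(gt)$, consider the two signals
$$
v=\zeta\,(2+z)\,(1,z,\dots,z^{N-1})^{\mathsf T},\qquad v'=\zeta\,(1+2z)\,(1,z,\dots,z^{N-1})^{\mathsf T}.
$$
Both have the frequencies $f_0+kg$ for $0\le k\le N$. With $e_0=e_{N+1}=0$, their modal vectors are $e_k+2e_{k+1}$ and $2e_k+e_{k+1}$, respectively. In both cases $AA^*$ is Toeplitz with symbol $|2+z|^2\in[1,9]$, so the singular values lie in $[1,3]$.

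The vector $e_1+2e_2$ makes an angle of sine at least $1/\sqrt5>2/5$ with every modal vector of $v'$. The sine of the angle is a metric on complex lines. Hence no output is accurate to $1/5$ for both signals.

On the unit circle, $|2+z|=|1+2z|$. If $(\zeta,z)$ is uniform on the two-torus, multiplying $\zeta$ by $(1+2z)/(2+z)$ preserves the joint law. In that case $v$ and $v'$ have a common law $\mu$.

Now draw $(f_0,g)$ uniformly from $[Q,2Q]^2$, with $Q\ge\delta$. Almost surely the times are linearly independent over $\mathbb Q$. For such times, Weyl's criterion shows that the pairs $(e(f_0t_m),e(gt_m))$ converge in law to independent uniform pairs as $Q\to\infty$. The snapshots of either signal thus converge in law to $\mu^{\otimes M}$.

Let the errors round each snapshot to a fixed grid whose cells have diameter at most $\beta$ and $\mu$-null boundaries. The rounded data take finitely many values. Their two conditional laws given the times therefore converge to each other in total variation. By dominated convergence, so do the joint laws of times and data.

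The two success probabilities consequently sum to at most $1+o(1)$. For large $Q$, one of the signals has failure probability at least $0.49$ on average over $(f_0,g)$, and hence for some fixed $(f_0,g)$. ∎

### E. Proof of Proposition 4

Let $\mathcal W_0$ be the set of matrices $bb^*$ for which $b\in\mathbb C^N$ has at least two nonzero entries. It is semialgebraic of dimension $2N-1$. Define
$$
\mathcal W_m=\{B\in\mathcal W_{m-1}:s(t_m)^*Bs(t_m)=1\}.
$$
For $B\in\mathcal W_0$, the real analytic function $t\mapsto s(t)^*Bs(t)-1$ is not identically zero, because its highest frequency comes from a single pair of indices. Its zero set therefore has measure zero.

Condition on $t_1,\dots,t_{m-1}$. Decompose $\mathcal W_{m-1}$ into finitely many connected semialgebraic analytic manifolds [20], and pick a point in each. Almost surely, the equation given by $t_m$ fails at all these points. It then lowers the dimension of every piece and removes the pieces that are points. Thus $\mathcal W_{2N}$ is empty almost surely.

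The exponentials are analytic and linearly independent, so $S=[s(t_1),\dots,s(t_M)]$ has rank $N$ almost surely. If $AS=A'S'$, then $A'$ is invertible and $S'=(A'^{-1}A)S$. Since $\mathcal W_{2N}$ is empty, each row of $A'^{-1}A$ has exactly one nonzero entry, and that entry has modulus one. Being invertible, $A'^{-1}A$ is a permutation matrix with phases. ∎
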